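# Optimal-Size Dynamic Spectral Sparsifiers in Polylogarithmic Worst-Case Time via Sparsifier Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We maintain a $(1\pm\varepsilon)$-spectral sparsifier with $O(n/\varepsilon^2)$ edges of a weighted $n$-vertex graph under edge insertions and deletions, in $\mathrm{poly}(\log n,1/\varepsilon)$ worst-case time per update. The sparsifier is an explicit reweighted subgraph, its size matches the optimal static bound of Batson, Spielman and Srivastava [BSS12], and the guarantees hold with high probability against an adaptive adversary. Previously published algorithms of optimal size take polynomial time per update. Those that achieve a $(1\pm\varepsilon)$-spectral approximation in polylogarithmic time lose polylogarithmic factors in size, and their time bounds are amortized.

Our main tool is a pruning theorem. Given *any* sparsifier of a low-degree graph, it deterministically switches the sparsifier off around a growing set of vertices, at the price of a constant factor in $\varepsilon$ and a small additive error. The cutoff is defined by a nonlinear equation. The sparsifier inequality makes this equation a contraction, which lets us maintain an approximate solution by local steps.

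## 1 Introduction

A spectral sparsifier of a graph $G$ is a reweighted subgraph whose Laplacian is within a factor $1\pm\varepsilon$ of the Laplacian of $G$. Every graph has one with $O(n/\varepsilon^2)$ edges [BSS12], and this is optimal even if only cuts have to be preserved [ACK+16]. Such a sparsifier can be computed in nearly linear time [LS17, JRT24].

Song, Xu and Zhang [SXZ] asked what remains of this when the input changes. They wanted three properties at once: optimal size, fast updates, and correctness against an adversary who sees the output. Their data structure applies to general sums of rank-one matrices, but it reruns the iterative process of [BSS12] whenever a sparsifier is requested. On a graph, their bounds are at least quadratic in $n$ per update. Dynamic graph algorithms are much faster [ADK+16, BBG+22, PYZ26]. As [SXZ] point out, however, dynamic graph sparsifiers lose logarithmic factors in size.

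This loss is built into the method. Fast dynamic sparsifiers sample edges independently, so that one part of the sample can be redrawn without touching the rest. Independent sampling needs $\Omega(n\log n)$ edges just to keep a clique connected. Linear-size constructions choose their edges jointly, using a global potential function or a semidefinite program. They give no indication of what to change when one chosen edge disappears.

We show that a local change is always enough, and that it can be found quickly. For graphs this gives all three properties, with polylogarithmic worst-case update time. The repair procedure does not depend on how the sparsifier was built.

### 1.1 Related Work

**Static Sparsification.** Spectral sparsifiers were introduced by Spielman and Teng [ST11], following the cut sparsifiers of [BK96]. Sampling by effective resistances gives $O(n\log n/\varepsilon^2)$ edges [SS11]. Nearly linear time constructions of optimal size appear in [LS17, JRT24, Vau26]. We use one as a black box.

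**Dynamic Sparsification.** Abraham et al. [ADK+16] obtained polylogarithmic amortized update time against an oblivious adversary. Bernstein et al. [BBG+22] handled adaptive adversaries with a polylogarithmic approximation factor, and Meierhans, Probst Gutenberg and Saranurak [MPS26] made that result worst-case. A $(1\pm\varepsilon)$-approximation against an adaptive adversary was obtained for insertions in [GKP+26]. Probst Gutenberg, Yeh and Zöcklein [PYZ26] recently obtained it for fully dynamic graphs in polylogarithmic amortized time. All of these sparsifiers have $n\cdot\mathrm{polylog}(n)$ edges for constant $\varepsilon$.

**Techniques We Build On.** Section 4 uses the classical ground state transform. It also uses the idea of Maz'ya and Verbitsky [MV02] of controlling a signed potential by writing it as a divergence. Section 5 uses local pushes as in [ACL06] and background rebuilding as in [OvL81, NSW17]. The contraction of heavy edges in Section 6 goes back to [BK96, ST11]. Section 7 is a worst-case version of the vertex refresh algorithm of [BBG+22, PYZ26].

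## 2 Our Results

### 2.1 Dynamic Sparsifier: Optimal Size, Fast and Robust

**Theorem 2.1** (Informal version of Theorem 8.1)**.** *There is a randomized algorithm that explicitly maintains a $(1\pm\varepsilon)$-spectral sparsifier with $O(n/\varepsilon^2)$ edges of a fully dynamic graph with polynomially bounded weights. Every update takes $\mathrm{poly}(\log n,1/\varepsilon)$ time. The guarantees hold with high probability against an adversary who sees all past random bits.*

To our knowledge, no published algorithm maintains a linear-size sparsifier under deletions in polylogarithmic time, even for cuts, with amortization, and against an oblivious adversary. We have not optimized the exponents in the update time.

### 2.2 Sparsifier Pruning

Let $c$ be the edge weights of a graph and $h$ those of a sparsifier. Suppose the vertices in a set $S$ have been damaged by deletions. We will use the weights $c_e+\rho_e(h_e-c_e)$, where the cutoff $\rho_e\in[0,1]$ vanishes on edges that touch $S$. Next to $S$ we thus keep the true edges, and deleting one of them causes no error. We need $\rho_e=1$ on almost all edges, and we need the error $\sum_{uv}\rho_{uv}(h_{uv}-c_{uv})(x_u-x_v)^2$ to stay small.

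A sharp cutoff fails, because the neighbors of $S$ may lose very different amounts of weight under $c$ and under $h$. Cutting off these neighbors as well starts a cascade. At linear size, only a constant factor in $\varepsilon$ is available to stop it.

We take $\rho_{uv}=f_u^2f_v^2$, where $f$ vanishes on $S$ and is coupled to a second vector $\psi$ by

$$(L+\delta I)f+\mu(\psi)f=\delta\mathbf 1\ \text{ outside }S,\qquad (L+\delta I)\psi=Zf^2 .$$

Here $L$ is the Laplacian, $Z$ is the error matrix of the sparsifier divided by $4\varepsilon$, and $\mu_u(\psi)$ is the energy of $\psi$ at the vertex $u$. The vector $Zf^2$ is the imbalance created by the cutoff. The second equation routes this imbalance electrically, and the first lowers $f$ wherever the routing uses energy. We prove that any approximate solution gives a valid cutoff, and that the feedback between the two equations contracts by a factor $1/2$. This contraction stops the cascade.

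**Theorem 2.2** (Informal version of Theorem 5.3)**.** *Given any $\varepsilon$-sparsifier of a graph with degrees at most $K$ and weighted degrees at most $1$, one can deterministically maintain a cutoff with relative error $5\varepsilon$ and additive error $6\delta$. Adding a vertex to $S$ takes $\mathrm{poly}(K,1/\varepsilon,1/\delta,\log n)$ worst-case time.*

### 2.3 Combining Pruning with Expander Decompositions

In an expander, a small additive error is also a relative error. A general weighted graph splits into expanders at many weight scales, but sparsifying the scales separately would lose a logarithmic factor in size. We nest the decompositions and contract the heavier scales, so that all scales together have $O(n)$ vertices. This proves Theorem 2.1 for graphs with $n\cdot\mathrm{polylog}(n)$ edges.

Dense graphs are first reduced to this case. The algorithm of [PYZ26] does so in amortized time, and we prove the worst-case version that we need.

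**Roadmap.** Section 3 collects notation and known tools. Section 4 analyzes the pruning equations, and Section 5 turns them into a data structure. Section 6 treats sparse graphs. Section 7 reduces dense graphs to sparse ones. Section 8 proves the main theorem.

## 3 Preliminaries

- Section 3.1 fixes notation.
- Section 3.2 records elementary facts.
- Section 3.3 states the algorithms that we use as black boxes.
- Section 3.4 states a concentration inequality.

### 3.1 Notations

A graph $G=(V,E,c)$ is undirected, has positive weights $c$, and has no loops unless we say so. Input graphs are simple, while auxiliary graphs may have parallel edges. For $e=uv$ we write $\nabla_ex=x_u-x_v$. For any $a\in\mathbb R^E$, possibly signed, $L_a$ is the symmetric matrix with $x^\top L_ax=\sum_ea_e(\nabla_ex)^2$. We write $L_G=L_c$. A vector $h\in\mathbb R^E_{\ge0}$ is an *$\varepsilon$-sparsifier* if $(1-\varepsilon)L_c\preceq L_h\preceq(1+\varepsilon)L_c$. Its size is its number of nonzero entries.

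Products and powers of vectors are entrywise, and $\|x\|_A^2=x^\top Ax$. The map $\mathrm{soft}_\theta(y)=\mathrm{sign}(y)\max\{|y|-\theta,0\}$ is also applied entrywise. Thus $\|\mathrm{soft}_\theta(y)\|_2$ is the Euclidean distance from $y$ to the cube $[-\theta,\theta]^V$.

The input graph has $n$ vertices. All weights, numbers of updates and reciprocals of accuracy parameters are at most $\mathrm{poly}(n)$. "With high probability" means with probability $1-n^{-C}$ for an arbitrarily large constant $C$. Arithmetic operations have unit cost. The adversary may choose each update using all past random bits.

### 3.2 Useful Facts

**Fact 3.1** (Ground state identity)**.** *For all $a\in\mathbb R^E$ and $g,x\in\mathbb R^V$,*

$$\sum_{e=uv}a_e\,g_ug_v(\nabla_ex)^2=(gx)^\top L_a(gx)-\sum_ux_u^2\,g_u(L_ag)_u .$$

*Proof.* On each edge, $g_ug_v(x_u-x_v)^2=(g_ux_u-g_vx_v)^2-(g_ux_u^2-g_vx_v^2)(g_u-g_v)$. □

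An unweighted graph is a *$\phi$-expander* if it is connected and every vertex set $U$ has at least $\phi\min\{\mathrm{vol}(U),\mathrm{vol}(V\setminus U)\}$ outgoing edges. Here $\mathrm{vol}$ is the sum of the degrees, and a loop adds one to the degree.

**Fact 3.2** (Cheeger's inequality)**.** *If $X$ is a $\phi$-expander, then $\min_{a\in\mathbb R}\sum_v\deg(v)(x_v-a)^2\le\Lambda\,x^\top L_Xx$ for all $x$, with $\Lambda=2/\phi^2$. Conversely, a connected graph satisfying this inequality with some $\Lambda$ is a $1/(2\Lambda)$-expander.*

To *split* a vertex is to replace it by several copies and distribute its edges among them. A sparsifier of the split graph is a sparsifier of the original graph, as one sees by taking $x$ constant on the copies.

### 3.3 Useful Tools from Previous Work

**Theorem 3.3** ([JRT24, Theorem 1])**.** *For a graph with $O(n)$ vertices and $m$ edges, an $\varepsilon$-sparsifier of size $O(n/\varepsilon^2)$ can be computed with high probability in time $(m+n)\cdot\mathrm{poly}(\log n,1/\varepsilon)$.*

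This covers disconnected multigraphs, since we may first merge parallel edges and glue the components at one vertex.

**Theorem 3.4** (Expander decomposition [SW19, Theorem 1.2])**.** *Let $X$ be an unweighted graph with $m\le\mathrm{poly}(n)$ edges, loops allowed, and let $\beta\in(0,1)$. In time $m\cdot\mathrm{poly}(\log n,1/\beta)$ one can find, with high probability, a vertex partition with at most $\beta m$ edges between different parts. Every part induces a $\phi$-expander with $1/\phi=\mathrm{poly}(\log n,1/\beta)$, even after loops are added to restore the degrees of $X$.*

For inputs much smaller than $n$, the stated success probability is obtained by repetition, testing the spectral gaps of the parts with the power method.

**Theorem 3.5** (Worst-case expander pruning [MPS26])**.** *Let $X$ be a $\phi$-expander with $m\le\mathrm{poly}(n)$ edges. For some $b=\mathrm{poly}(\log n,1/\phi)$, there is a deterministic algorithm with preprocessing time at most $mb$ that handles up to $m/b$ edge deletions in worst-case time $b$ each. It grows an initially empty set of pruned vertices, by at most $b$ per deletion, so that the current graph induced on the other vertices is a $(1/b)$-expander.*

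**Corollary 3.6.** *In the same setting, under any number of deletions, one can maintain a growing, initially empty set $D$ of* dead *vertices in worst-case time $\mathrm{poly}(\log n,1/\phi)$. The current graph $X'$ satisfies*

$$\min_{a\in\mathbb R}\sum_{v\notin D}(x_v-a)^2\le\Lambda\,x^\top L_{X'}x\quad\text{for all }x,\qquad\text{where }\Lambda=\mathrm{poly}(\log n,1/\phi).$$

*Proof.* At each deletion, declare dead the newly pruned vertices and $2b$ further vertices, or all that remain. For the first $m/b$ deletions, Fact 3.2 gives the inequality with $\Lambda=2b^2$. After that, all vertices are dead. □

### 3.4 Probability Tools

We use the scalar Chernoff and Bernstein bounds, and the following inequality.

**Lemma 3.7** (Matrix Freedman inequality [Tro11])**.** *Let $Y_1,\ldots,Y_T$ be symmetric $d\times d$ martingale differences with $\|Y_i\|\le R$, and let $W=\sum_i\mathbb E[Y_i^2\mid\text{past}]$. Then*

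$$\Pr\Big[\Big\|\sum_iY_i\Big\|\ge s\ \text{ and }\ \|W\|\le\sigma^2\Big]\le2d\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).$$

## 4 Pruning Equations: Correctness and Contraction

In this section, we prove the analytic facts behind sparsifier pruning.

- Section 4.1 defines valid cutoffs and the pruning equations.
- Section 4.2 shows that an approximate solution gives a valid cutoff.
- Section 4.3 shows that the equations are stable and contractive.

Throughout Sections 4 and 5, $(V,E,c)$ is a graph on $N$ vertices. Every vertex $u$ has at most $K$ edges and weighted degree $d_u\le1$. We fix $\varepsilon,\delta\in(0,1)$ and an arbitrary $\varepsilon$-sparsifier $h$. The weighted degrees under $h$ are then at most $2$.

### 4.1 Definitions and Problem Setup

For a set $S\subseteq V$ of *marked* vertices, let $E_S$ be the set of edges with no endpoint in $S$.

**Definition 4.1.** A vector $\rho\in[0,1]^E$ is a *valid cutoff for $S$ with slack $s$* if it vanishes outside $E_S$ and, for all $x\in\mathbb R^V$,

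$$\Big|\sum_e\rho_e(h_e-c_e)(\nabla_ex)^2\Big|\le5\varepsilon\sum_{e\in E_S}c_e(\nabla_ex)^2+s\sum_{u\notin S}x_u^2 .$$

**Lemma 4.2.** *Let $\overline\rho$ be an average of valid cutoffs for $S$ with slack $s$. If $\rho\in[0,1]^E$ vanishes outside $E_S$ and $\|\rho-\overline\rho\|_\infty\le\gamma$, then $\rho$ is valid with slack $s+6\gamma$.*

*Proof.* Validity is a convex condition, and $\sum_{e\in E_S}(h_e+c_e)(\nabla_ex)^2\le6\sum_{u\notin S}x_u^2$. □

Define

$$A:=L_c+\delta I,\qquad Z:=\frac{L_h-L_c}{4\varepsilon},\qquad\mu_u(\psi):=\frac12\sum_{e\ni u}c_e(\nabla_e\psi)^2+\delta\psi_u^2 .$$

Since $L_c\preceq2I$ and $-\frac14L_c\preceq Z\preceq\frac14L_c$, we have

$$\delta I\preceq A\preceq3I,\qquad\|Z\|\le\tfrac12,\qquad|y^\top Zy'|\le\tfrac14\|y\|_A\|y'\|_A,\qquad\sum_u\mu_u(\psi)=\|\psi\|_A^2 .\tag{1}$$

Given $\psi$ and $S$, define a map $T$ on $[0,1]^V$ by

$$T(g)_u:=0\ \text{ for }u\in S,\qquad T(g)_u:=\frac{\delta+\sum_{e=uv}c_eg_v}{\delta+d_u+\mu_u(\psi)}\ \text{ for }u\notin S.$$

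It sends $[0,1]^V$ to itself and contracts $\ell_\infty$ distances by the factor $1/(1+\delta)$.

**Definition 4.3.** Let $f=f(\psi,S)\in[0,1]^V$ be the fixed point of $T$. Equivalently,

$$f_u=0\ \text{ for }u\in S,\qquad(Af)_u+\mu_u(\psi)f_u=\delta\ \text{ for }u\notin S.\tag{2}$$

The *residual* is $r(\psi,S):=A\psi-Zf^2$.

**Lemma 4.4.** *For all $\psi$, $S$ and $x$, the vector $f=f(\psi,S)$ satisfies*

$$\|fx\|_A^2+\sum_u\mu_u(\psi)f_u^2x_u^2=\sum_{e=uv}c_ef_uf_v(\nabla_ex)^2+\delta\sum_uf_ux_u^2 .$$

*In particular, $\|fx\|_A\le\|x\|_A$.*

*Proof.* By (2), every vertex $u$, marked or not, satisfies $f_u(L_cf)_u=\delta f_u-\delta f_u^2-\mu_u(\psi)f_u^2$. Substitute this into Fact 3.1 with $a=c$ and $g=f$. The last claim follows from $0\le f\le1$. □

### 4.2 Small Residual Gives a Valid Cutoff

**Lemma 4.5.** *Let $f=f(\psi,S)$. If $\|r(\psi,S)\|_\infty\le\delta/2$, then $\rho_{uv}=f_u^2f_v^2$ is a valid cutoff for $S$ with slack $5\delta$.*

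*Proof.* Fix $x$. Write $r=r(\psi,S)$ and $y=fx$, and let $Q=\|y\|_A^2+\sum_u\mu_u(\psi)y_u^2$. Fact 3.1 with $a=(h-c)/(4\varepsilon)$ and $g=f^2$ gives

$$\frac1{4\varepsilon}\sum_e\rho_e(h_e-c_e)(\nabla_ex)^2=(fy)^\top Z(fy)-(y^2)^\top Zf^2 .\tag{3}$$

By (1) and Lemma 4.4, the first term has absolute value at most $\frac14\|fy\|_A^2\le\frac14\|y\|_A^2\le Q/4$.

For the second term, write $Zf^2=L_c\psi+\delta\psi-r$. On an edge $e=uv$,

$$|\nabla_e(y^2)\,\nabla_e\psi|=|\nabla_ey|\,|y_u+y_v|\,|\nabla_e\psi|\le(\nabla_ey)^2+\tfrac12(y_u^2+y_v^2)(\nabla_e\psi)^2 .$$

At a vertex, $|\psi_u|\le\psi_u^2+\frac14$ gives $|\delta\psi_u-r_u|\le\delta\psi_u^2+\delta$. Sum the first bound with weights $c_e$ and the second with weights $y_u^2$. This yields

$$|(y^2)^\top Zf^2|\le y^\top L_cy+\delta\|y\|_2^2+\sum_u\mu_u(\psi)y_u^2=Q .$$

So (3) has absolute value at most $5Q/4$, and the error of the cutoff is at most $5\varepsilon Q$. Finally, Lemma 4.4 gives $Q\le\sum_{e\in E_S}c_e(\nabla_ex)^2+\delta\sum_{u\notin S}x_u^2$. □

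### 4.3 Stability and Contraction

We first bound the effect of new marks.

**Lemma 4.6.** *If $S\subseteq S'$ and $|S'\setminus S|\le k$, then $\|r(\psi,S')-r(\psi,S)\|_2\le\sqrt{3k/\delta}$.*

*Proof.* Let $f$ and $f'$ be the two solutions of (2), and let $y=f-f'\in[-1,1]^V$. Then $y$ vanishes on $S$. Outside $S'$ we have $y_u(Ay)_u=-\mu_u(\psi)y_u^2\le0$. Hence

$$\delta\|y\|_2^2\le y^\top Ay\le\sum_{u\in S'\setminus S}|(Ay)_u|\le3k .$$

The residual changes by $Z((f+f')y)$, which has norm at most $\|y\|_2$ by (1). □

The constant in the next lemma does not depend on $\delta$, $K$ or $N$. This is the reason that pruning loses only a constant factor in $\varepsilon$.

**Lemma 4.7.** *For all $\psi$, $b$ and $S$, we have $\|f(\psi+b,S)^2-f(\psi,S)^2\|_A\le2\|b\|_A$.*

*Proof.* For $t\in[0,1]$, let $f=f(\psi+tb,S)$ and $\mu=\mu(\psi+tb)$. The linear system (2) has a positive definite matrix, so $f$ is smooth in $t$. Its derivative $\dot f$ vanishes on $S$ and satisfies $A\dot f+\mu\dot f=-\dot\mu f$ outside $S$.

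Each $\mu_u(\cdot)$ is a positive semidefinite quadratic form, so $|\dot\mu_u|\le2\sqrt{\mu_u\cdot\mu_u(b)}$ by Cauchy–Schwarz. Taking the inner product with $\dot f$ and using $0\le f\le1$, we get

$$\|\dot f\|_A^2+\sum_u\mu_u\dot f_u^2\le\sum_u2\sqrt{\mu_u\cdot\mu_u(b)}\,|\dot f_u|\le\sum_u\mu_u\dot f_u^2+\|b\|_A^2 .$$

Thus $\|\dot f\|_A\le\|b\|_A$. By Lemma 4.4, the derivative $2f\dot f$ of $f^2$ has $A$-norm at most $2\|b\|_A$. Integrating over $t$ proves the claim. □

By (1) and Lemma 4.7, the map $\psi\mapsto A^{-1}Zf(\psi,S)^2$ is a $\frac12$-contraction in the $A$-norm. We need a local form of this statement: any chosen part $p$ of the residual can be shrunk by changing $\psi$ only on the support of $p$.

**Lemma 4.8.** *For all $\psi$, $p$ and $S$,*

$$\|p+r(\psi-p/14,S)-r(\psi,S)\|_2^2\le(1-\delta/28)\,\|p\|_2^2 .$$

*Proof.* Let $b=-p/14$ and $y=r(\psi+b,S)-r(\psi,S)$. By Lemma 4.7, $y=Ab-Zw$ for a vector $w$ with $\|w\|_A\le2\|b\|_A$. By (1), we have $b^\top y\ge\frac12\|b\|_A^2$. Also $z^\top y\le\frac32\|z\|_A\|b\|_A$ for every $z$, and since $A\preceq3I$ this gives $\|y\|_2^2\le7\|b\|_A^2$. Therefore

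$$\|p+y\|_2^2\le\|p\|_2^2-\tfrac1{14}\|p\|_A^2+\tfrac1{28}\|p\|_A^2\le(1-\delta/28)\|p\|_2^2 .\qquad\square$$

## 5 Pruning Data Structure: Local, Deterministic and Worst-Case

In this section, we maintain a valid cutoff while vertices are marked one at a time.

- Section 5.1 describes the state of the data structure.
- Section 5.2 processes a batch of marks in time proportional to its size.
- Section 5.3 obtains worst-case bounds.

Throughout this section, $\mathrm{poly}$ stands for $\mathrm{poly}(K,1/\varepsilon,1/\delta,\log N)$.

### 5.1 States

We use the parameters

$$\ell:=\lceil\log_2(N+2)\rceil,\quad R:=\Big\lceil\frac{C_0}{\delta}\log\frac{2N}\delta\Big\rceil,\quad\theta:=\frac\delta{2\ell},\quad\eta:=\frac\theta{3R+1},\quad\tau:=\frac{\varepsilon\delta\eta}{6\ell}.$$

The constant $C_0$ is large enough that $R\ge3$ and $\sqrt{3N/\delta}\,(1-\delta/28)^{R/2}\le\eta$.

**Definition 5.1.** A *state* is a triple $(S,\psi,g)$ with $g\in[0,1]^V$. Its *defect* is $q:=T(g)-g$, and its *approximate residual* is $\widetilde r:=A\psi-Zg^2$. The state has *depth $j$* if $\|q\|_\infty\le j\tau$ and $\|r(\psi,S)\|_\infty\le j\theta$.

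The initial state $(\emptyset,\mathbf 0,\mathbf 1)$ has depth $0$. A state of depth $j$ also has every larger depth.

Since $T$ is a contraction, $\|g-f\|_\infty\le(2/\delta)\|q\|_\infty$. The rows of $Z$ have $\ell_1$ norm at most $3/(2\varepsilon)$. Hence $\|q\|_\infty\le\ell\tau$ implies

$$\|g-f\|_\infty\le\varepsilon\eta/3\le\delta/48\qquad\text{and}\qquad\|\widetilde r-r\|_\infty\le\eta .\tag{4}$$

We store $S,\psi,g,q$ and $\widetilde r$ in balanced search trees, including trees ordered by $|q_u|$ and by $|\widetilde r_u|$. Marking a vertex, or changing one entry of $\psi$ or $g$, affects only that vertex and its neighbors and takes time $\mathrm{poly}$. The trees are made persistent by path copying [DSST89], so a state remains available after others have been derived from it.

### 5.2 Algorithm for a Batch

**Algorithm 1** Marking a set $B$ in a state of depth $j<\ell$

```
procedure RELAX(j)
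    while some vertex u has |q_u| > (j+1)τ do
        g_u ← g_u + soft_{jτ}(q_u)
    end while
end procedure

procedure BATCH((S, ψ, g), j, B)                ▷ Lemma 5.2
    S ← S ∪ B;  RELAX(j)
    for i = 0 → R−1 do
        p ← soft_{jθ+(3i+2)η}(r̃)                ▷ p is sparse
        ψ ← ψ − p/14;  RELAX(j)
    end for
    return (S, ψ, g)
end procedure
```

**Lemma 5.2.** *Given a state of depth $j<\ell$ and a set $B$ of $k\ge1$ vertices, Algorithm 1 returns a state of depth $j+1$ in time $k\cdot\mathrm{poly}$.*

*Proof.* **Correctness.** A step of RELAX moves $g_u$ toward $T(g)_u$ without passing it, so $g$ stays in $[0,1]^V$. After each call, $\|q\|_\infty\le(j+1)\tau$, and so (4) holds.

Let $\theta_i=j\theta+3i\eta$. Let $r^{(i)}$ be the true residual before iteration $i$, and let $a_i=\|\mathrm{soft}_{\theta_i}(r^{(i)})\|_2$. Lemma 4.6 gives $a_0\le\sqrt{3k/\delta}$.

Consider the vector $p$ of iteration $i$. By (4), if $p_u\ne0$ then $|r^{(i)}_u|-\theta_i\ge|p_u|+\eta$. Also $\|\widetilde r-p\|_\infty\le\theta_i+2\eta$. Hence

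$$\|p\|_2\le a_i,\qquad|\mathrm{supp}(p)|\le a_i^2/\eta^2,\qquad\|r^{(i)}-p\|_\infty\le\theta_{i+1}.$$

Write $r^{(i+1)}=(r^{(i)}-p)+(p+r^{(i+1)}-r^{(i)})$. The first summand lies in the cube of radius $\theta_{i+1}$, and Lemma 4.8 bounds the second. So $a_{i+1}\le(1-\delta/28)^{1/2}a_i$. By the choice of $R$ we get $a_R\le\eta$, and therefore $\|r^{(R)}\|_\infty\le\theta_R+\eta=(j+1)\theta$.

**Running time.** Each iteration changes at most $3k/(\delta\eta^2)$ entries of $\psi$. To count the steps of RELAX, consider the potential

$$\Phi:=\sum_u(\delta+d_u)\,|\mathrm{soft}_{j\tau}(q_u)| .$$

It is zero for the input state, and each of its terms always lies in $[0,2]$. A mark, or a change to one entry of $\psi$, therefore raises $\Phi$ by at most $2(K+1)$.

A step of RELAX changes some $g_u$ by an amount of absolute value $s>\tau$. This lowers the term of $u$ by $(\delta+d_u)s$. Each edge $e=uv$ raises the term of $v$ by at most $c_es$, for a total of at most $d_us$. So $\Phi$ falls by at least $\delta\tau$. There are thus at most $k\cdot\mathrm{poly}$ steps. □

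### 5.3 Guarantees of the Pruning Data Structure

Each batch increases the depth, so we arrange the batches in a tree of height $\ell$. Passing from one branch of this tree to the next changes many entries of the cutoff at once. To spread these changes out, we average several trees whose branchings occur at different times.

**Theorem 5.3** (Formal version of Theorem 2.2)**.** *There is a deterministic data structure with preprocessing time $N\cdot\mathrm{poly}$ that supports marking a vertex in worst-case time $\mathrm{poly}$. It explicitly maintains a valid cutoff $\rho$ with slack $6\delta$ for the set of marked vertices. Initially $\rho=\mathbf 1$.*

*Proof.* Call the $t$-th mark *step $t$*, where $t\le N$. Let $S_t$ be the set of the first $t$ marked vertices, with $S_t=\emptyset$ for $t\le0$.

**Part 1. One tree.** Fix an integer offset $o$. An *interval of level $i\le\ell$* is a set of integers $I=[a,a+2^i)$ that meets $[0,N]$ and has $a\equiv o\pmod{2^i}$. Put $t(I):=a-2|I|+2$. We define a state $\sigma_I$ of depth $\ell-i$ with marked set $S_{t(I)}$.

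If $t(I)\le0$, let $\sigma_I$ be the initial state. This covers all intervals of level $\ell$. Otherwise, let $I'\supset I$ be the parent interval, of level $i+1$. Then $t(I)-t(I')$ is $2|I|$ or $3|I|$. We obtain $\sigma_I$ by applying Algorithm 1 to $\sigma_{I'}$ and the set $S_{t(I)}\setminus S_{t(I')}$.

For a state $\sigma$, write $\rho(\sigma)_{uv}=g_u^2g_v^2$. Along with $\sigma_I$ we compute $\Delta_I:=\rho(\sigma_I)-\rho(\sigma_{I'})\in[-1,1]^E$. By Lemma 5.2 there is $P=\mathrm{poly}$ such that this computation takes time $P|I|$, and $\Delta_I$ has at most $P|I|$ nonzero entries.

We spread the computation evenly over the steps $t(I),\ldots,t(I)+|I|-1$. The parent is finished before step $t(I)$, and $I$ is finished by the end of step $a$. At most one computation per level is active in any step. The leaf $\sigma_{\{t\}}$ has marked set $S_t$, and

$$\rho(\sigma_{\{t\}})=\mathbf 1+\sum_{i<\ell}\Delta_{I_i(t)},$$

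where $I_i(t)$ is the interval of level $i$ that contains $t$.

**Part 2. Staggered trees.** Let $M$ be the least odd integer with $M\ge24\ell/\delta$. We run $M$ trees, with offsets given by $Mo_s\equiv s\pmod{2^\ell}$ for $s=0,\ldots,M-1$.

Suppose that trees $s\ne s'$ have intervals of level $i$ starting at $a$ and $a'$. Then $M(a-a')-(s-s')$ is a multiple of $2^i$. It is nonzero because $0<|s-s'|<M$. Hence

$$|a-a'|>2^i/M-1.\tag{5}$$

**Part 3. The output.** For each tree and each level $i<\ell$, keep a sparse vector, called a *register*, whose target value is $\Delta_{I_i(t)}$. All targets are zero at $t=0$. When $t$ enters a new interval, we erase the old entries of the register and write the new ones, at a rate of $2MP$ entries per step. There are at most $2P\cdot2^i$ entries to handle, so this ends before the next interval begins.

If the register is unfinished at the end of step $t$, then its interval starts at some $a$ with $0\le t-a<2^i/M-1$. By (5), at most one register per level is unfinished.

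Let $\widetilde\rho$ be $\mathbf 1$ plus $1/M$ times the sum of all registers. Then $\widetilde\rho$ is within $2\ell/M\le\delta/12$, in $\ell_\infty$, of the average of $\rho(\sigma_{\{t\}})$ over the trees. By (4), each $\rho(\sigma_{\{t\}})$ is within $\delta/12$ of the cutoff that Lemma 4.5 assigns to that state, which is valid for $S_t$ with slack $5\delta$.

We obtain $\rho$ by clipping $\widetilde\rho$ to $[0,1]$ and setting it to zero outside $E_{S_t}$. This does not increase its distance from the average of those valid cutoffs. Lemma 4.2 with $\gamma=\delta/6$ gives slack $6\delta$. Each step takes time $M^2\ell P\cdot\mathrm{poly}$. □

## 6 Optimal-Size Sparsifiers of Sparse Graphs via Pruning

In this section, we prove Theorem 2.1 for graphs with few edges.

- Section 6.1 describes a data structure for deletions.
- Section 6.2 proves its guarantees.
- Section 6.3 makes it fully dynamic.

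Throughout this section, $G$ has at most $Kn/2$ edges, for an integer $K\ge2$, and weights in $[1,W]$ with $W\le\mathrm{poly}(n)$. We assume $\varepsilon\le1/100$, and $\mathrm{poly}$ stands for $\mathrm{poly}(K,1/\varepsilon,\log n)$.

### 6.1 Algorithm

First split vertices so that every degree is at most $K$. This leaves at most $2n$ vertices.

Let $J:=\lfloor\log_2W\rfloor+3$ and $\beta:=1/(KJ)$. Theorem 3.4 gives a value $\phi$ for this $\beta$, and Corollary 3.6 gives a value $\Lambda\ge1$ for this $\phi$. Put

$$\Gamma:=\frac{4K^2J\Lambda}{\varepsilon^2},\qquad\delta:=\frac{\varepsilon}{24K^2J\Gamma\Lambda}.$$

An edge has *level $j$* if $\Gamma^j\le c_e<\Gamma^{j+1}$. Every edge has level at most $J-3$.

**Nested partitions.** Start with $\mathcal P_{-1}=\{V\}$. For $j=0,\ldots,J-1$, let $X_j$ be the unweighted graph of all edges of weight at least $\Gamma^j$ that lie inside a part of $\mathcal P_{j-1}$. Let $\mathcal P_j$ be an expander decomposition of $X_j$. Its parts are connected, so it refines $\mathcal P_{j-1}$.

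An edge of level $j$ is called

- *exceptional* if $\mathcal P_j$ separates its endpoints;
- *inner* if it lies inside a part of $\mathcal P_{j+2}$;
- *crossing* otherwise.

An exceptional edge is cut by one of the $J$ decompositions, namely the first one that separates its endpoints. So there are at most $J\beta Kn/2\le n$ exceptional edges.

**The contracted graph.** For each level $j$ and each part $C\in\mathcal P_{j+2}$, consider the ends of crossing edges of level $j$ that lie in $C$. Divide these ends into groups of size $K$, with at most one smaller group. The groups are the vertices of a graph $\widehat G$. A crossing edge $e$ of level $j$ joins the groups of its two ends and has weight $\widehat c_e:=c_e/(K\Gamma^{j+1})$. The graph $\widehat G$ has no loops, degrees at most $K$, and weighted degrees at most $1$.

**Claim 6.1.** *The graph $\widehat G$ has at most $9n$ vertices.*

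*Proof.* At most $n$ groups have size $K$. A part of $\mathcal P_{j+2}$ contains an end of a crossing edge of level $j$ only if it is a proper subset of a part of $\mathcal P_j$. A part that splits into $p\ge2$ pieces contributes $p\le2(p-1)$ such subsets. So the number of smaller groups is at most $2\sum_j(|\mathcal P_{j+2}|-|\mathcal P_j|)\le8n$. □

Compute an $\varepsilon$-sparsifier $\widehat h$ of $\widehat G$ of size $O(n/\varepsilon^2)$ by Theorem 3.3. Set $h_e:=K\Gamma^{j+1}\widehat h_e$ on crossing edges of level $j$, and $h_e:=0$ on all other edges.

**Deletions.** Run Corollary 3.6 on the graph that $X_j$ induces on each part of $\mathcal P_j$, for every $j$. A deletion is forwarded to the at most $J$ expanders that contain the edge. A vertex is *dead* if it is dead in one of the expanders or is an endpoint of a deleted edge. Otherwise it is *live*.

Run Theorem 5.3 on $\widehat G$ and $\widehat h$. When a vertex dies, mark the at most $K$ groups that contain one of its ends. This defines $\rho_e$ for crossing edges. An inner edge has $\rho_e=1$ while both endpoints are live, and $\rho_e=0$ afterwards. An exceptional edge always has $\rho_e=0$. Every edge that has not been deleted receives the output weight

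$$w_e:=c_e+\rho_e(h_e-c_e).$$

### 6.2 Guarantees under Deletions

**Lemma 6.2.** *For some $P=\mathrm{poly}$, the algorithm has preprocessing time $nP$ and worst-case deletion time $P$. With high probability over the preprocessing, the following holds for every sequence of deletions. After $k$ deletions, $w$ is an $11\varepsilon$-sparsifier of the current graph, of size $O(n/\varepsilon^2)+kP$.*

*Proof.* The time bounds follow from Theorems 3.3, 3.4 and 5.3 and Corollary 3.6. Initially $w$ is supported on the exceptional edges and the support of $h$. Each deletion changes at most $P$ weights, which gives the size bound.

Fix a time and a vector $x$. Let $y_e=\nabla_ex$ on the current edges. For vectors indexed by these edges, write $\|y\|_c^2=\sum_ec_ey_e^2$ and $\|y\|_w^2=\sum_ew_ey_e^2$. We must compare $\|y\|_w^2$ with $\mathcal E:=\|y\|_c^2$.

The edges of $X_j$ have weight at least $\Gamma^j$. So Corollary 3.6 gives a function $a_j$, constant on each part of $\mathcal P_j$, with

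$$\sum_{v\text{ live}}(x_v-a_j(v))^2\le\Lambda\Gamma^{-j}\mathcal E .\tag{6}$$

**Part 1. Contraction.** For an edge $e=uv$ of level $j$ with live endpoints, let $\overline y_e=a_{j+2}(u)-a_{j+2}(v)$. For all other current edges, let $\overline y_e=y_e$. Since $\widehat h_e\le2$, an edge of level $j$ has $c_e,w_e\le2K\Gamma^{j+1}$. By (6) and the degree bound, both $\|y-\overline y\|_c^2$ and $\|y-\overline y\|_w^2$ are at most

$$\sum_j2K\Gamma^{j+1}\cdot2K\cdot\Lambda\Gamma^{-j-2}\mathcal E\le\frac{4K^2J\Lambda}{\Gamma}\,\mathcal E=\varepsilon^2\mathcal E .\tag{7}$$

**Part 2. Pruning.** We have $\|\overline y\|_w^2-\|\overline y\|_c^2=\sum_e\rho_e(h_e-c_e)\overline y_e^2$. An inner edge has $\overline y_e=0$ or $\rho_e=0$. So only crossing edges between unmarked groups contribute. Such edges have live endpoints, and none of them has been deleted.

For a group $\gamma$ of level $j$, pick a vertex $v$ that holds one of its ends, and let

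$$\widehat x_\gamma:=\sqrt{K\Gamma^{j+1}}\,\big(a_{j+2}(v)-a_j(v)\big).$$

This does not depend on the choice of $v$. A crossing edge of level $j$ lies inside a part of $\mathcal P_j$. So if its groups are unmarked, then $\nabla_e\widehat x=\sqrt{K\Gamma^{j+1}}\,\overline y_e$.

For an unmarked group the chosen vertex is live, and each vertex is chosen at most $K$ times. Applying (6) at levels $j$ and $j+2$ gives

$$\sum_{\gamma\text{ unmarked}}\widehat x_\gamma^2\le\sum_jK^2\Gamma^{j+1}\cdot4\Lambda\Gamma^{-j}\mathcal E\le4K^2J\Gamma\Lambda\,\mathcal E .$$

The cutoff is valid with slack $6\delta$. By the choice of $\delta$, we obtain

$$\big|\|\overline y\|_w^2-\|\overline y\|_c^2\big|\le5\varepsilon\|\overline y\|_c^2+\varepsilon\mathcal E .\tag{8}$$

**Part 3. Conclusion.** By (7), $\|\overline y\|_c=(1\pm\varepsilon)\sqrt{\mathcal E}$. Since $\varepsilon\le1/100$, (8) gives $\|\overline y\|_w=(1\pm4.2\varepsilon)\sqrt{\mathcal E}$. Using (7) again, $\|y\|_w=(1\pm5.2\varepsilon)\sqrt{\mathcal E}$. Hence $\|y\|_w^2=(1\pm11\varepsilon)\mathcal E$. □

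### 6.3 Extension to the Fully Dynamic Setting

**Theorem 6.3.** *Suppose $G$ starts empty, undergoes insertions and deletions, and always has at most $Kn/2$ edges. With high probability against an adaptive adversary, one can explicitly maintain a $17\varepsilon$-sparsifier of size $O(n/\varepsilon^2)$ in worst-case update time $\mathrm{poly}(K,1/\varepsilon,\log n)$.*

*Proof.* Let $P$ be as in Lemma 6.2. If $n<P$, we can afford to run Theorem 3.3 after every update. Otherwise, divide time into periods of $b=\lceil n/P\rceil$ updates.

At the start of each period we launch an *instance* of Lemma 6.2 on a snapshot of $G$, using fresh randomness. Snapshots are available if $G$ is kept in a persistent search tree. Edges inserted later are added to the instance's output with their true weights, and removed from it when they are deleted.

An instance lives for five periods. It preprocesses during the first, catches up at two updates per step during the second, and is up to date during the last three. Its size is always $O(n/\varepsilon^2)+5bP=O(n/\varepsilon^2)$. For instances launched before the first update, we regard the graph as empty and unchanged at all earlier times.

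Each instance has a coefficient $\lambda(t)$. It rises linearly from $0$ to $1$ in the third period, falls linearly to $0$ in the fourth, and is $0$ otherwise. At every time the coefficients of all instances sum to $1$.

An instance contributes the weight $\lambda_ew_e$ on each edge of its output, where $\lambda_e$ is a stored past value of $\lambda(t)$. An edge that enters its output receives the current value. We renew the stored values in first-in, first-out order, $O(1+n/(\varepsilon^3b))\le\mathrm{poly}$ of them per update. Each is then at most $\varepsilon b$ updates old, and so $|\lambda_e-\lambda(t)|\le\varepsilon$.

An instance contributes nothing during its first two periods or at the end of its fifth. So at most three instances contribute, and all three are up to date. The contribution of each differs from $\lambda(t)L_w$ by at most $\varepsilon L_w\preceq2\varepsilon L_G$. The sum of the contributions is therefore an $(11\varepsilon+6\varepsilon)$-sparsifier.

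Lemma 6.2 holds for all deletion sequences simultaneously, so a union bound over the instances handles an adaptive adversary. □

## 7 From Dense to Sparse Graphs via Vertex Refreshes

In this section, we maintain a sparsifier of size $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ in worst-case time. Vertex refreshes and the reduction to expanders of uniform degree come from [BBG+22]. The two reasons for a refresh, a large counter and a large degree error, come from [PYZ26]. We replace their repair loops by a greedy schedule.

- Section 7.1 proves a lemma on greedy schedules.
- Section 7.2 maintains a sparsifier with additive error.
- Section 7.3 converts additive error into relative error.

### 7.1 Greedy Lemma

The following is a variant of the zeroing game of Dietz and Sleator [DS87]. At any time, $N$ objects called *epochs* are *current*. Each step ends one current epoch and starts a new one. An epoch has a nonnegative score at every time until it ends. Its score is $0$ before it starts, and all scores are $0$ at time $0$.

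Fix $\theta>0$. An epoch *jumps* in a time window if its score increases by more than $\theta$ between some two times of that window.

**Lemma 7.1.** *Suppose that every third step ends a current epoch of maximum score. Suppose also that, for every $k$, at most $k/24$ epochs jump in any window of $k$ steps. Then no score exceeds $2\theta(\log_2N+1)$.*

*Proof.* Suppose that at some time $k\ge1$ current epochs have score at least $s>2\theta$. Consider the window of the previous $12k$ steps, truncated at time $0$. At most $k/2$ epochs jump in it. So one of the $k$ epochs has score at least $s-\theta>0$ throughout the window. It is current throughout, and the window was not truncated.

The $4k$ greedy steps in the window therefore end distinct epochs of score at least $s-\theta$. At least $2k$ of these do not jump. At the start of the window they have score at least $s-2\theta>0$, and so they are current.

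Starting from one score above $2\theta(\log_2N+1)$, we can repeat this argument until more than $N$ epochs are current. This is a contradiction. □

### 7.2 Additive Sparsifier

**Lemma 7.2.** *Let $G$ be an initially empty dynamic graph on $N\le\mathrm{poly}(n)$ vertices, with degrees at most $\Delta$ and weights in $[1,2]$. Let $\eta\in(0,1)$. After $O(N)$ preprocessing time, one can explicitly maintain a reweighted subgraph $H$ with $\|L_H-L_G\|\le\eta\Delta$. It has $N\cdot\mathrm{poly}(\log n,1/\eta)$ edges with weights in $[1,2\Delta]$, and every update takes time $\mathrm{poly}(\log n,1/\eta)$. These guarantees hold with high probability against an adaptive adversary.*

*Proof.* Let $\kappa=C\eta^{-2}\log^6n$ for a large constant $C$. If $\kappa\ge\Delta$, take $H=G$. Otherwise let $p=\kappa/\Delta$ and use Algorithm 2, in which all counters start at zero and $d_H,d_G$ are weighted degrees.

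**Algorithm 2** Additive sparsifier

```
procedure REFRESH(u)
    remove all edges at u from H;  count(u) ← 0
    for each edge e = uv of G, independently with probability p, do
        add e to H with weight c_e / p;  count(v) ← count(v) + 1
    end for
end procedure

procedure UPDATE(e = uv)                        ▷ Lemma 7.2
    insert or delete e in G;  REFRESH(u)
    REFRESH(a vertex z that maximizes count(z))
    REFRESH(a vertex z that maximizes |d_H(z) − d_G(z)|)
end procedure
```

Each vertex has one current epoch. A refresh of $u$ is a step that ends the epoch of $u$ and starts a new one. We regard an edge update as part of the refresh that follows it.

Define a symmetric matrix $Y$, indexed by all epochs of the execution, as follows. Consider a coin toss for the edge $e=uv$ during the refresh that starts the epoch $\alpha$ of $u$, and let $\alpha'$ be the current epoch of $v$. We say that $\alpha'$ *receives* this toss. Let $\xi$ be the resulting weight of $e$ in $H$ minus $c_e$, and add $\xi$ to $Y_{\alpha\alpha'}$ and $Y_{\alpha'\alpha}$. Given the past, $\xi$ has mean zero and variance at most $4/p$, and $|\xi|\le2/p$.

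An entry of $Y$ is written only when the later of its two epochs starts. Any later change to an edge between the two vertices ends one of these epochs. Let $\mathcal C_t$ be the set of epochs that are current at time $t$. It follows that the difference of the adjacency matrices of $H$ and $G$ at time $t$ is the principal submatrix of $Y$ on $\mathcal C_t$. The degree errors are the entries of $y(t):=Y\mathbf 1_{\mathcal C_t}$ on $\mathcal C_t$.

By the Chernoff and Bernstein bounds, the following hold with high probability.

1. Each refresh selects at most $2\kappa$ edges, and its values $\xi$ sum to $O(\Delta\sqrt{\log n/\kappa})$ in absolute value.
2. If an epoch receives at least $k\ge\Delta$ tosses, then at least $pk/2$ of the first $k$ succeed.

For the second statement, note that the receiver of a toss is determined before the toss is made.

**Part 1. The norm of $Y$.** Take the counters as scores. In $k$ steps they increase by at most $2\kappa k$ in total, so Lemma 7.1 applies with $\theta=48\kappa$. All counters are thus $O(\kappa\log n)$. By statement 2, each epoch takes part in $O(\Delta\log n)$ tosses.

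View $Y$ as a sum of martingale differences, one per toss. The matrix $W$ of Lemma 3.7 is diagonal, with entries $O(\Delta\log n/p)$. So with high probability $\|Y\|\le B$ for some $B=O(\Delta\log n/\sqrt\kappa)$. We take $B$ large enough that it also bounds the sums in statement 1.

**Part 2. Degree errors.** Now take $|y_\alpha(t)|$ as the score of a current epoch $\alpha$. When an epoch starts, its score is at most $B$.

Let $\ell=O(\log n)$ be such that the execution has fewer than $2^\ell$ steps, and consider a window $[t_0,t_0+k]$. Over any $j$ steps, $\mathbf 1_{\mathcal C_t}$ changes in at most $2j$ entries, so $y$ moves by at most $B\sqrt{2j}$ in $\ell_2$. Every prefix of the window is a disjoint union of at most $\ell$ dyadic subwindows, and the dyadic subwindows have total length at most $\ell k$. Cauchy–Schwarz gives the Rademacher–Menshov bound

$$\sum_\alpha\ \max_{t_0\le t\le t_0+k}|y_\alpha(t)-y_\alpha(t_0)|^2\le2k\ell^2B^2 .$$

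So $|y_\alpha(t)-y_\alpha(t_0)|$ exceeds $7\ell B$ during the window for at most $2k/49\le k/24$ epochs. With $\theta=(14\ell+1)B$, no other epoch jumps. By Lemma 7.1, all degree errors are $O(B\log^2n)$. Together with Part 1, this gives $\|L_H-L_G\|=O(\Delta\log^3n/\sqrt\kappa)\le\eta\Delta$.

**Part 3. Size and time.** A vertex has at most $2\kappa+O(\kappa\log n)$ edges in $H$. A refresh finds its successful tosses by making geometric skips in a search tree of the edges at $u$. So it takes time $\kappa\cdot\mathrm{polylog}(n)$. □

### 7.3 From Additive to Relative Error

**Lemma 7.3.** *Let $F$ be the edge set of an unweighted graph on $n$ vertices. In time $|F|\cdot\mathrm{polylog}(n)$ one can, with high probability, partition $F$ into* blocks *with the following properties. Each block $B$ is a graph on copies of the vertices, with degrees at most some $\Delta_B\le n$. The blocks have $O(n\log n)$ vertices in total. Each edge deletion can be processed in worst-case time $\mathrm{polylog}(n)$, during which some edges are permanently* expelled. *At all times,*

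$$\min_{a\in\mathbb R}\ \Delta_B\sum_{u\in U}(x_u-a)^2\le\mathrm{polylog}(n)\cdot x^\top L_{B'}x\quad\text{for all }x,\tag{9}$$

*where $B'$ consists of the undeleted edges of $B$, and $U$ is the set of vertices of $B$ that have an edge that is not expelled.*

*Proof.* Suppose $m$ edges are not yet in blocks, and let $\Delta=\lceil m/n\rceil$. Split the non-isolated vertices into at most $\min\{2m,3n\}$ copies of degree at most $\Delta$. Add loops until all degrees equal $\Delta$. The total volume is at most $6m$.

Apply Theorem 3.4 with $\beta=1/12$. Each part that contains an edge of $F$ becomes a block with $\Delta_B=\Delta$. At most $m/2$ edges remain, and we repeat on them. There are $O(\log n)$ rounds. By Fact 3.2, each block initially satisfies

$$\min_a\ \Delta\sum_u(x_u-a)^2\le(2/\phi^2)\,x^\top L_Bx.\tag{10}$$

In each block, replace every vertex by a *cloud*: a graph on $\Delta$ nodes with constant degree and constant expansion (see, e.g., [CGL+20]). Attach the edges of the vertex to distinct nodes of its cloud. Call the resulting constant-degree graph $X$.

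Let $y$ be a vector on $X$, and let $x_u$ be its mean on the cloud of $u$. The squared deviations of $y$ from the cloud means sum to $O(y^\top L_Xy)$. Hence $x^\top L_Bx=O(y^\top L_Xy)$ as well. By (10), $\min_a\|y-a\mathbf 1\|_2^2=O(\phi^{-2})\,y^\top L_Xy$. So $X$ is an $\Omega(\phi^2)$-expander by Fact 3.2.

Run Corollary 3.6 on $X$. Whenever a node in the cloud of $u$ dies, expel two more edges at $u$, or all that remain. Then for $u\in U$, more than half of the cloud is not dead. Applying Corollary 3.6 to vectors that are constant on clouds gives (9). □

**Theorem 7.4.** *Let $G$ be an initially empty, fully dynamic graph with weights in $[1,\mathrm{poly}(n)]$. With high probability against an adaptive adversary, one can explicitly maintain an $\varepsilon$-sparsifier of size $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$, with nonzero weights in $[1,\mathrm{poly}(n)]$, in worst-case update time $\mathrm{poly}(\log n,1/\varepsilon)$.*

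*Proof.* We treat each of the $O(\log n)$ weight classes $[2^j,2^{j+1})$ separately, so we may assume that the weights lie in $[1,2]$.

**Building blocks.** Let $F_t$ be the set of edges that are inserted, or expelled from some block, during update $t$. The *stamp* of an edge is the latest $t$ with $e\in F_t$.

For every $i\ge1$ and every dyadic time interval $I=(a,a+2^i]$, apply Lemma 7.3 to the edges of $\bigcup_{t\in I}F_t$ that are present at the end of $I$. We build these blocks during the next $2^{i-1}$ updates. During the following $2^{i-1}$ updates we replay the deletions made since the end of $I$, at double speed. From time $a+2^{i+1}$ the blocks are kept up to date, and at time $a+5\cdot2^i$ they are discarded.

Only $O(\log n)$ intervals are active at once, and each processes at most two deletions per update. Edges are expelled only in response to deletions, so $|F_t|\le\mathrm{polylog}(n)$. Building the blocks therefore costs $\mathrm{polylog}(n)$ time per update.

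**Assigning edges.** Consider at time $t$ an edge with stamp $s$. If $t-s<4$, we output it with its true weight. Otherwise choose $i\ge1$ with $2^{i+1}\le t-s<2^{i+2}$, and let $I$ be the dyadic interval of length $2^i$ that contains $s$. We *assign* the edge to its block among the blocks of $I$.

These blocks are up to date at time $t$. The edge has not been expelled from them, since its stamp is still $s$. At time $t$, assignments change only for the updated edge and for edges in $F_t$ or in some $F_{t-2^{i+1}}$. These are $\mathrm{polylog}(n)$ edges.

**Sparsifying.** Each block $B$ runs Lemma 7.2 on the edges assigned to it, and we add the results to the output. The error matrix of a block has norm at most $\eta\Delta_B$, is supported on $U$, and vanishes on constant vectors. By (9), the error of the block on a vector $x$ is at most $\eta\cdot\mathrm{polylog}(n)\cdot x^\top L_{B'}x$.

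Every edge of $G$ lies in $O(\log n)$ up-to-date blocks. So $\eta=\varepsilon/\mathrm{polylog}(n)$ makes the total error at most $\varepsilon\,x^\top L_Gx$. The active blocks have $O(n\log^2n)$ vertices, which gives the size bound. A union bound over the $\mathrm{poly}(n)$ blocks completes the proof. □

## 8 Optimal-Size Dynamic Sparsification

### 8.1 Main Result

**Theorem 8.1** (Formal version of Theorem 2.1)**.** *Fix a constant $C\ge1$ and let $\varepsilon\in(0,1)$. Let $G$ be an initially empty graph on $n$ vertices that undergoes at most $n^C$ insertions and deletions of edges with weights in $[1,n^C]$. Each update may depend on all random bits used so far. There is a randomized algorithm with initialization time $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ that explicitly maintains a reweighted subgraph $H$ of $G$. With probability at least $1-n^{-C}$, the following hold for every update:*

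- *$(1-\varepsilon)L_G\preceq L_H\preceq(1+\varepsilon)L_G$;*
- *$H$ has $O(n/\varepsilon^2)$ edges;*
- *the update takes time $\mathrm{poly}(\log n,1/\varepsilon)$, and so changes at most that many edges and weights of $H$.*

*Proof.* If $\varepsilon\le n^{-1/2}$, take $H=G$. Otherwise let $\varepsilon'=\varepsilon/100$. Theorem 7.4 maintains an $\varepsilon'$-sparsifier $G'$ of $G$.

Each update to $G$ causes $\mathrm{poly}(\log n,1/\varepsilon)$ insertions and deletions in $G'$, where a weight change counts as one of each. For some $K=\mathrm{poly}(\log n,1/\varepsilon)$, the graph $G'$ has at most $Kn/2$ edges throughout these operations. We feed them to Theorem 6.3 with parameter $\varepsilon'$. Its output has size $O(n/\varepsilon^2)$ and approximates $L_G$ within $(1\pm\varepsilon')(1\pm17\varepsilon')$, and hence within $1\pm\varepsilon$. □

A nonempty initial graph can be inserted edge by edge.

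### 8.2 Comparisons and Applications

The table lists fully dynamic $(1\pm\varepsilon)$-spectral sparsifiers of graphs, for constant $\varepsilon$. Here $m$ is the number of edges and $\omega$ is the matrix multiplication exponent.

| Reference | Size | Update time | Adversary |
|---|---|---|---|
| [SXZ], on graphs | $O(n)$ | $\widetilde O(m^{0.06}n^2)$, plus $\widetilde O(n^{1+\omega})$ per output | adaptive |
| [ADK+16] | $n\cdot\mathrm{polylog}(n)$ | $\mathrm{polylog}(n)$ amortized | oblivious |
| [BBG+22] | $n\cdot2^{O(\sqrt{\log n})}$ | $2^{O(\log^{3/4}n)}$ worst-case | oblivious |
| [PYZ26] | $n\cdot\mathrm{polylog}(n)$ | $\mathrm{polylog}(n)$ amortized | adaptive |
| Theorem 8.1 | $O(n)$ | $\mathrm{polylog}(n)$ worst-case | adaptive |

**Applications.** The graph $H$ preserves all cut values within $1\pm\varepsilon$, so Theorem 8.1 also gives a dynamic cut sparsifier of optimal size. Theorem 6.3 can be placed after any dynamic spectral sparsifier of size $n\cdot\mathrm{polylog}(n)$ with polynomially bounded weights. It removes the logarithmic factors from the size, at a $\mathrm{poly}(\log n,1/\varepsilon)$ factor in update time.

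**Remark 8.2.** Our results concern graphs. Fact 3.1 relies on the form of a graph Laplacian, and we do not treat the general rank-one sums of [SXZ]. In Sections 4 to 6, randomness is used only by the static algorithms of Theorems 3.3 and 3.4.
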